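# Modified Halpern Method for the Hierarchical Problem and the Split Combination of Variational Inclusion Problem under Hölder Error Bounds of Unknown Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chaloemyotphong and Kangtunyakarn approximated the nearest common solution of a hierarchical fixed point problem and a split combination of variational inclusions by a modified Halpern iteration, assuming an asymptotic property of the iterates themselves. We run their iteration in stages, add a selection rule, and dispense with that assumption. The method converges strongly whenever a common solution exists, provided one control sequence grows slowly enough for the problem at hand. This proviso is unnecessary under a local Hölder error bound for the constraints. If local error bounds of orders $p\ge2$ and $q\ge1$ hold at the two levels, the method converges at a polynomial rate without knowing $p$, $q$ or the constants in the bounds. We determine exactly which worst-case rate exponents, as functions of $(p,q)$, a single deterministic or randomized algorithm can attain in $\ell^2$, and show that suitable selection rules attain all of them. In particular, the exponent $1/(2(pq-1))$, which is optimal for known orders, is attainable simultaneously for all $p\le\bar p$ and all $q$ if and only if $\bar p\le4+2\sqrt2$.

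**Keywords:** split variational inclusion problem; hierarchical fixed point problem; Halpern iteration; error bound; adaptive method

**MSC:** 47H09; 47J25; 49J40; 90C60

## 1. Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces. For a nonempty closed convex set $C$, we write $P_C$ for the metric projection and $N_C$ for the normal cone. For a mapping $W$, put
$$VI(C,W)=\{x\in C:\langle Wx,y-x\rangle\ge0\ \ \forall y\in C\}.$$
We call $W$ *nonexpansive* if it is $1$-Lipschitz, and *$\eta$-inverse strongly monotone* if $\langle Wx-Wy,x-y\rangle\ge\eta\|Wx-Wy\|^2$ for all $x,y$. The resolvent of a maximal monotone operator $M$ is $J^M_\lambda=(I+\lambda M)^{-1}$.

Let $A:H_1\to H_2$ be bounded and linear, and let $M_A$ and $M_B$ be maximal monotone on $H_1$ and $H_2$. For $i=1,\dots,N$, let $A_i:H_1\to H_1$ be $\eta_A$-inverse strongly monotone and $B_i:H_2\to H_2$ be $\eta_B$-inverse strongly monotone. Let $a_i,b_i>0$ with $\sum a_i=\sum b_i=1$. The *split combination of variational inclusion problem* [1], which extends a problem of Moudafi [2], has the solution set
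$$\Omega=\Big\{x\in H_1:\ 0\in\sum_i a_iA_ix+M_Ax,\quad 0\in\sum_i b_iB_iAx+M_BAx\Big\}.$$
For nonexpansive $S,T:H_1\to H_1$, the *hierarchical fixed point problem* of Moudafi and Maingé [3] has the solution set $\Phi=VI(Fix(T),I-S)$. We always assume that $\mathbb F=\Phi\cap\Omega\ne\emptyset$. Given $u\in H_1$, the task is to find $z_0=P_{\mathbb F}u$.

Fix $\lambda_A\in(0,2\eta_A)$, $\lambda_B\in(0,2\eta_B)$ and $\gamma>0$ with $\gamma\|A\|^2<1$, and put
$$U=J^{M_A}_{\lambda_A}\Big(I-\lambda_A\sum_ia_iA_i\Big)\Big(I-\gamma A^*\Big(I-J^{M_B}_{\lambda_B}\big(I-\lambda_B\sum_ib_iB_i\big)\Big)A\Big).\tag{1}$$
These are the *standing assumptions* of the paper. From now on, $C=Fix(T)\cap\Omega$.

Chaloemyotphong and Kangtunyakarn [1] studied the iteration
$$\begin{cases}y_n=(1-\alpha_n)x_n+\alpha_n(\sigma_nSx_n+(1-\sigma_n)Tx_n),\\ x_{n+1}=\mu_nu+\varphi_ny_n+\theta_nUx_n,\end{cases}\tag{2}$$
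with parameters in $[0,1]$ and $\mu_n+\varphi_n+\theta_n=1$. Their Theorem 1 asserts that $x_n\to z_0$ under conditions that include
$$\sum_n\mu_n=\infty,\qquad\sum_n\sigma_n<\infty,\qquad\frac{\|x_n-y_n\|}{\alpha_n\sigma_n}\to0.\tag{3}$$
The last condition is of a type used by Moudafi [4], and it concerns the unknown iterates. The first two are restrictive as well. By Proposition 1 below, they permit $x_n\to z_0$ only if $z_0=P_Cu$. In that case $S$ plays no role, and the classical Halpern iteration [5,6] for $(T+U)/2$ already finds $z_0$.

Several results apply when $S$ does play a role. Following work of Cabot [7] on hierarchical minimization, Maingé and Moudafi [8] obtained strong convergence from a Hölder error bound for $T$, with parameters coupled through its exponent; see also [9]. Cortild, Marschner and Staudigl [10] and Boţ, Chenchene, Csetnek and Hulett [11] proved rates for gap functions or residuals, together with weak convergence of averages. Zhang, Chen, Xu and Zhang [12] showed that, without further assumptions, zero-respecting first-order methods have no uniform rate even for convex bilevel minimization.

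The closest result on rates in norm that we know is due to Barros, Guigues, Behling and Santos [13]. For a one-level best approximation problem in Euclidean space with an error bound of exponent $2/p$, they proved that Halpern's iteration has error $O(n^{-1/(2(p-1))})$. Their parameters do not depend on $p$. With two levels, the weights of $S$ and $u$ must be balanced against each other, and the right balance depends on exponents that are rarely known. We ask what can be achieved without that knowledge.

Put $\Gamma=I-S$ and $r(x)=(\|x-Tx\|^2+\|x-Ux\|^2)^{1/2}$.

**Definition 1.** *Let $p\ge2$, $q\ge1$ and $\kappa\ge1$, and let $\mathbb B$ be the closed ball with center $z_0$ and radius $1/\kappa$. A problem belongs to the class $\mathcal P(p,q,\kappa)$ if $\|u-z_0\|\le\kappa$, $\|\Gamma z_0\|\le\kappa$, and*
$$\operatorname{dist}(x,C)^p\le\kappa\,r(x)^2\qquad(x\in\mathbb B),\tag{E1}$$
$$\operatorname{dist}(x,\mathbb F)^{q-1}\le\kappa\,\|\Gamma x+\nu\|\qquad(x\in(\mathbb B\cap C)\setminus\mathbb F,\ \nu\in N_C(x)).\tag{E2}$$

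These classes increase with $\kappa$. Condition (E1) is local Hölder regularity with exponent $2/p$, and (E2) is Hölder metric subregularity of $\Gamma+N_C$. Our results are as follows.

(i) We build from (2) a method that needs no assumption on its iterates. Under the standing assumptions alone, it converges strongly to $z_0$ if a control sequence grows slowly enough, depending on the problem. Under (E1), every admissible control sequence works (Theorem 1).

(ii) With one fixed choice of its parameters, its error after $n$ evaluations on every class $\mathcal P(p,q,\kappa)$ is $O((\log n)^{5/2}n^{-1/(2E)})$, where $E=\max\{pq-1,(pq)^2/8\}$ (Corollary 1).

(iii) A single algorithm can have worst-case error at most $n^{-1/(2E(p,q))+o(1)}$ on all these classes in $\ell^2$ if and only if
$$E(p,q)\ge pq-1,\qquad \max\{E(p,q),E(p',q')\}\ge p'q\Big(1-\frac2p\Big)\tag{4}$$
for all $(p,q)$ and $(p',q')$. Our method attains every such function $E$ (Theorem 2). The second inequality is the exact cost of not knowing the orders, and it gives the threshold $4+2\sqrt2$ (Corollary 2).

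(iv) For finite-dimensional semialgebraic data, the method has a polynomial rate under the standing assumptions alone (Corollary 3).

Several tools are borrowed. The two-parameter regularization comes from [3]. The last step of the algorithm is Lepskii's balancing principle [14], and Lemma 5 is a variant of estimates of Borwein, Li and Tam [15]. The lower bounds use the hidden-coordinate technique of Nemirovski and Yudin [16], with a tolerance for randomized queries in the spirit of [17]. Describing all simultaneously attainable rates follows a point of view from statistics and bandit theory [14,18].

## 2. Preliminaries

We first collect the properties of the operators involved.

**Lemma 1** ([1], Lemmas 7 and 8). *Under the standing assumptions, $U$ is nonexpansive and $Fix(U)=\Omega$.*

Put $G=2I-T-U$ and $V=(I+T+U)/3$. Recall that $I-W$ is $\frac12$-inverse strongly monotone whenever $W$ is nonexpansive. In particular, $G$ and $\Gamma+N_C$ are maximal monotone.

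**Lemma 2.** *For $x\in H_1$ and $c\in C$,*
$$r(x)^2\le2\langle Gx,x-c\rangle,\qquad r(x)^2\le8\|x-c\|^2,\qquad\|Vx-c\|^2\le\|x-c\|^2-\tfrac19r(x)^2.$$
*Moreover, $G^{-1}(0)=C$ and $\mathbb F=VI(C,\Gamma)$.*

**Proof.** The mappings $I-T$ and $I-U$ vanish at $c$, and they are $\frac12$-inverse strongly monotone and $2$-Lipschitz. This gives the first two inequalities and $G^{-1}(0)=C$. For the third, apply
$$\Big\|\tfrac13\sum_{i=1}^3v_i\Big\|^2=\tfrac13\sum_i\|v_i\|^2-\tfrac19\sum_{i<j}\|v_i-v_j\|^2$$
to $x-c$, $Tx-c$ and $Ux-c$.

Clearly $\mathbb F\subset VI(C,\Gamma)$. Let $x\in VI(C,\Gamma)$. Adding $\langle\Gamma x,z_0-x\rangle\ge0$ and $\langle\Gamma z_0,x-z_0\rangle\ge0$ and using inverse strong monotonicity gives $\Gamma x=\Gamma z_0$. Hence $\langle\Gamma z_0,x-z_0\rangle=0$. For $y\in Fix(T)$ we obtain $\langle\Gamma x,y-x\rangle=\langle\Gamma z_0,y-z_0\rangle\ge0$, so $x\in\mathbb F$. □

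**Proposition 1.** *Let $\{x_n\}$ be generated by (2) with $\sum\mu_n=\infty$ and $\sum\sigma_n<\infty$. If $x_n\to z\in C$, then $z=P_Cu$.*

**Proof.** Put $c=P_Cu$ and $\Delta_n=\|x_n-c\|$. Since $\|y_n-c\|\le\Delta_n+\sigma_n\|\Gamma c\|$, we have
$$\Delta_{n+1}^2\le\big[(1-\mu_n)\Delta_n+\sigma_n\|\Gamma c\|\big]\Delta_{n+1}+\mu_n\langle u-c,x_{n+1}-c\rangle.$$
The inner product tends to $\langle u-c,z-c\rangle\le0$. If $\Delta_n\to\Delta>0$, then $\Delta_{n+1}\le\Delta_n-\mu_n\Delta/2+\sigma_n\|\Gamma c\|$ for large $n$. Summation gives a contradiction. □

The next lemma is the classical regularization principle, which goes back to Browder [19].

**Lemma 3.** *Let $M$ be maximal monotone with $M^{-1}(0)\ne\emptyset$, and let $W:H_1\to H_1$ be Lipschitz and strongly monotone. The unique zero $x_t$ of $M+tW$ is continuous in $t>0$. As $t\to0$, it converges strongly to the unique point $x^*$ of $VI(M^{-1}(0),W)$.*

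**Proof.** Let $c$ be the constant of strong monotonicity. Monotonicity of $M$ gives
$$c\|x_t-x^*\|^2\le\langle Wx^*,x^*-x_t\rangle,\qquad tc\|x_t-x_{t'}\|\le|t-t'|\,\|Wx_{t'}\|.$$
Thus the curve is bounded and continuous. Since $-tWx_t\in Mx_t$ tends to $0$, every weak cluster point as $t\to0$ is a zero of $M$. The first inequality then gives $x_t\to x^*$. □

For $0<\tau\le1$ and $s>0$, put $W_\tau x=\Gamma x+\tau(x-u)$, and define $z_\tau$ and $\zeta_{s,\tau}$ by
$$0\in W_\tau z_\tau+N_C(z_\tau),\qquad G\zeta_{s,\tau}+sW_\tau\zeta_{s,\tau}=0.$$
By Lemmas 2 and 3, the curves $\tau\mapsto z_\tau$ and $s\mapsto\zeta_{s,\tau}$ are continuous, and
$$\lim_{\tau\to0}z_\tau=z_0,\qquad\lim_{s\to0}\zeta_{s,\tau}=z_\tau.\tag{5}$$

**Lemma 4.** *Let $\kappa\ge\max\{1,\|u-z_0\|,\|\Gamma z_0\|\}$ and $\zeta=\zeta_{s,\tau}$.*

(i) *We have $\tau\|\zeta-z_\tau\|^2\le4\kappa\operatorname{dist}(\zeta,C)$ and $\|\zeta-u\|\le5\kappa/\tau$.*

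(ii) *If (E2) holds, $0<D<\kappa^{-3}$ and $\tau<D^{q-1}/\kappa^2$, then $\|z_\tau-z_0\|^2\le\kappa D$.*

(iii) *If (E1) holds, $\|z_\tau-z_0\|\le1/(2\kappa)$ and $160\kappa^5s^{1/(p-1)}<\tau$, then $\operatorname{dist}(\zeta,C)\le10\kappa^2s^{1/(p-1)}$.*

**Proof.** Monotonicity of $\Gamma+N_C$ gives $\langle u-z_\tau,z_\tau-z_0\rangle\ge0$. Hence $\|u-z_\tau\|\le\kappa$, $\|z_\tau-z_0\|\le\kappa$ and $\|W_\tau z_\tau\|\le4\kappa$. Since $z_0=P_{\mathbb F}u$, we also have
$$\|z_\tau-z_0\|^2\le\langle u-z_0,z_\tau-z_0\rangle\le\kappa\operatorname{dist}(z_\tau,\mathbb F).\tag{6}$$

(i) By Lemma 2, $\langle W_\tau\zeta,\zeta-z_\tau\rangle\le0$. Therefore
$$\tau\|\zeta-z_\tau\|^2\le\langle W_\tau z_\tau,z_\tau-\zeta\rangle\le\langle W_\tau z_\tau,P_C\zeta-\zeta\rangle\le4\kappa\operatorname{dist}(\zeta,C).$$
As $z_\tau\in C$, this gives $\|\zeta-z_\tau\|\le4\kappa/\tau$, and the second bound follows.

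(ii) Let $\tau'\le\tau$ and suppose that $z_{\tau'}\in\mathbb B$. Either $z_{\tau'}\in\mathbb F$, or (E2) gives
$$\operatorname{dist}(z_{\tau'},\mathbb F)^{q-1}\le\kappa^2\tau'<D^{q-1}.$$
The second alternative cannot occur if $q=1$. In all cases (6) yields $\|z_{\tau'}-z_0\|^2\le\kappa D<\kappa^{-2}$. So the curve $z_{\tau'}$, $0<\tau'\le\tau$, never meets the boundary of $\mathbb B$. By (5) and continuity it stays in $\mathbb B$, and the estimate applies to $\tau'=\tau$.

(iii) Let $s'\le s$ and suppose that $\zeta'=\zeta_{s',\tau}\in\mathbb B$. Then $\|G\zeta'\|=s'\|W_\tau\zeta'\|\le5\kappa s$. By (E1) and Lemma 2,
$$\operatorname{dist}(\zeta',C)^p\le10\kappa^2s\operatorname{dist}(\zeta',C).$$
Hence $\operatorname{dist}(\zeta',C)\le10\kappa^2s^{1/(p-1)}$, and (i) gives $\|\zeta'-z_\tau\|<1/(2\kappa)$. Thus $\zeta'$ is interior to $\mathbb B$, and we conclude as in (ii). □

**Lemma 5.** *Let $\hat v$ minimize $r$ among $v,Vv,\dots,V^nv$. Then*
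$$\|\hat v-z_0\|\le\|v-z_0\|,\qquad\|\hat v-v\|\le2\operatorname{dist}(v,C).$$
*If (E1) holds, $v\in\mathbb B$, and $\rho>0$ satisfies $8\exp(-n\rho^{1-2/p}/(9\kappa))\le\rho$, then $r(\hat v)^2\le\rho$.*

**Proof.** By Lemma 2, $\|V^iv-c\|\le\|v-c\|$ for all $c\in C$. Taking $c=z_0$ and $c=P_Cv$ gives the first two bounds.

For the last assertion, note that all $V^iv$ lie in $\mathbb B$. Put $\Delta_i=\operatorname{dist}(V^iv,C)^2$ and $r_i=r(V^iv)$, and suppose that $r_i^2>\rho$ for all $i\le n$. By (E1), $\Delta_i\le\kappa r_i^{4/p}\le\kappa\rho^{2/p-1}r_i^2$. Thus
$$\Delta_{i+1}\le\Delta_i-\tfrac19r_i^2\le\exp\big(-\rho^{1-2/p}/(9\kappa)\big)\Delta_i.$$
Since $\Delta_0\le1$, we get $\rho<r_n^2\le8\Delta_n\le\rho$, a contradiction. □

We now describe the test problems for the lower bounds. Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$, let $X=\operatorname{span}\{e_1,\dots,e_4\}$, and write $\xi_i=\langle x,e_i\rangle$. Fix a nonempty polytope $Z\subset X$, a unit vector $f_0\in X$, a number $h\in(0,1]$ with $\langle\cdot,f_0\rangle\le h$ on $Z$, and an integer $M\ge1$. Put $\eta=h/(4(M+1))$.

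Given distinct basis vectors $f_1,\dots,f_M$ outside $X$, write $g_j=g_j(x)=\langle x,f_j\rangle$ for $0\le j\le M$, and define
$$Q=\{x:P_Xx\in Z,\ g_j\ge-\eta\ \ (1\le j\le M)\},\qquad\Omega_j=\{x:g_0\le g_j+j\eta\},$$
$$R_j=2P_{\Omega_j}-I,\qquad\omega(x)=\max_{1\le j\le M}(g_0-g_j-j\eta)_+.$$
The function $\omega$ is $\sqrt2$-Lipschitz, and $\omega\le h$ on $Q$.

The nonexpansive mapping $R_j$ exchanges the values of $g_0$ and $g_j+j\eta$ if the first is larger, and otherwise does nothing. Hence $R_M\cdots R_1$ lowers $g_0$ by exactly $\omega(x)$. Consequently, $U=\frac12(I+R_M\cdots R_1)$ satisfies
$$\omega(x)\le2\|x-Ux\|,\qquad Fix(U)=\bigcap_j\Omega_j.\tag{7}$$
This $U$ is the operator (1) for $H_1=H_2=\ell^2$, $A=I$, $M_A=M_B=0$, $B_i=0$, $\lambda_A=1$ and the $1$-inverse strongly monotone mappings $A_i=I-U$. Thus $\Omega=\bigcap_j\Omega_j$.

For a closed convex set $Q'\subset Q$ that meets $\Omega$, the *test problem on $Q'$* has this $U$ and
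$$T=\tfrac12(P_{Q'}+U),\qquad Sx=x-e_1,\qquad u=e_2.$$
Here $C=Fix(T)=Q'\cap\Omega$, and $\mathbb F=\Phi$ is the set of minimizers of $\xi_1$ on $C$. It will be nonempty in every case we use.

**Lemma 6.** *Let $p\ge2$. If $\operatorname{dist}(x,C)\le3h^{2/p-1}\omega(x)$ for all $x\in Q'$, then the test problem on $Q'$ satisfies (E1) for every $\kappa\ge25\cdot6^p$.*

**Proof.** Let $x\in\mathbb B$, $r=r(x)$ and $\Delta=\operatorname{dist}(x,C)\le1$. Since $x-P_{Q'}x=2(x-Tx)-(x-Ux)$, we have $\|x-P_{Q'}x\|\le3r$. By (7), $\omega(P_{Q'}x)\le\min\{7r,h\}$. Hence
$$\Delta\le30h^{2/p-1}r\qquad\text{and}\qquad\Delta\le3r+3h^{2/p}.$$
If $\Delta\le6h^{2/p}$, the first bound gives $\Delta^p\le(6h^{2/p})^{p-2}\Delta^2\le25\cdot6^pr^2$. Otherwise the second gives $\Delta\le6r$, so $\Delta^p\le36r^2$. □

An *algorithm* receives $u$ and a budget $n$. It makes $n$ *evaluations*, each of which returns $(Sx,Tx,Ux)$ at a query point $x$, and then it outputs a point. The queries and the output are arbitrary measurable functions of the earlier answers and of a random seed. On the test problems, separate access to the operators occurring in (1) would give no further information.

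**Lemma 7.** *Fix $Z,f_0,h,M$ and an algorithm with budget $n<M$. One can choose $f_1,\dots,f_M$ so that the following holds with probability at least $9/10$ on the test problem on $Q$: all queries and the output satisfy $|g_j|\le\eta/2$ for all $j>n$.*

**Proof.** Let $\mathcal O_k$ be the evaluation map obtained by keeping only the indices $j\le k$ in $Q$ and $U$, with the same $\eta$. Suppose that $|g_j(x)|\le\eta/2$ for all $j\ge k$. Then the constraints with $j>k$ do not affect $P_Qx$. Also, after $R_k\cdots R_1$ has been applied to $x$, we have
$$g_0\le(k+\tfrac12)\eta\le g_j+j\eta\qquad(j>k),$$
so the later reflections do nothing. Thus $\mathcal O_k(x)=\mathcal O_M(x)$.

We construct random points $\tilde x_1,\dots,\tilde x_{n+1}$ and indices $4=i_0<i_1<\cdots$ recursively, starting with the first query $\tilde x_1$. The coordinates of $\tilde x_k$ tend to zero almost surely. So there is a nonrandom $i_k>i_{k-1}$ with
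$$\Pr\Big(\sup_{i\ge i_k}|\langle\tilde x_k,e_i\rangle|>\eta/2\Big)\le\frac1{10(n+1)}.$$
Put $f_k=e_{i_k}$. If $k\le n$, answer $\tilde x_k$ by $\mathcal O_k$, and let $\tilde x_{k+1}$ be the next query, or the output if $k=n$. Choose the remaining $f_j$ with larger indices.

With probability at least $9/10$, we have $|g_j(\tilde x_k)|\le\eta/2$ whenever $j\ge k$. On this event all the answers agree with $\mathcal O_M$, so the $\tilde x_k$ form the true run. □

## 3. Main Result

Lemma 4(i) bounds $\|\zeta_{s,\tau}-z_\tau\|$ in terms of the distance from $\zeta_{s,\tau}$ to $C$. The following method estimates that distance by a second run of (2), and keeps the smallest $\tau$ for which the estimate is acceptable.

**Algorithm 1.** Choose integers $1\le\ell_m\le\sqrt m$ with $\ell_m\to\infty$, and a function $\pi:[1,\infty)\to[2,\infty)$ with $\pi(t)\le t+1$. The *default choice* is
$$\ell_m=\lfloor\sqrt m\rfloor,\qquad\pi(t)=\min\{t+1,\sqrt{8t}\}.$$
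At stage $m=1,2,\dots$, put $n_m=m^22^m$ and $\ell=\ell_m$, and do the following.

1. For $j=1,\dots,m$, put $\tau_j=2^{-j}$ and $s_j=2^{j-m}$. Starting from $u$, perform $n_m$ steps of
$$x\mapsto\frac{2^{-m}u+s_jSx+Tx+Ux}{2+s_j+2^{-m}},\tag{8}$$
and call the result $v_j$. Let $\hat v_j$ be the first minimizer of $r$ among $v_j,Vv_j,\dots,V^{n_m}v_j$.

2. For $k=1,\dots,m$, let $I_k$ be the set of indices $j$ such that
$$\|v_j-v_\ell\|\le\frac1\ell,\qquad\max\big\{\|\hat v_j-v_j\|,\ r(\hat v_j)^{2/\pi(m/k)}\big\}\le m\tau_j2^{-k}.\tag{9}$$
Put $w^{(k)}=v_{\max I_k}$, or $w^{(k)}=v_\ell$ if $I_k$ is empty.

3. Output $w_m=w^{(k)}$ for the largest $k$ such that $\|w^{(k)}-w^{(i)}\|\le m2^{-i/2}$ for all $i\le k$.

The step (8) is (2) with $\alpha_n=1$, $\sigma_n=s_j/(1+s_j)$, and $(\mu_n,\varphi_n,\theta_n)$ proportional to $(2^{-m},1+s_j,1)$. An application of $V$ is (2) with $\mu_n=\sigma_n=0$, $\alpha_n=\frac12$ and $\theta_n=\frac13$. The first $m$ stages use at most $6m^32^m$ evaluations.

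**Theorem 1.** *Let the standing assumptions hold, and let $\{w_m\}$ be generated by Algorithm 1.*

(i) *There is a sequence $\bar\ell_m\to\infty$, depending on the problem, such that $w_m\to z_0=P_{\mathbb F}u$ strongly whenever $\ell_m\le\bar\ell_m$ for all large $m$.*

(ii) *If (E1) holds for some $p$ and $\kappa$, then $w_m\to z_0$ strongly for every admissible choice of $\{\ell_m\}$ and $\pi$.*

(iii) *Suppose that the problem belongs to $\mathcal P(p,q,\kappa)$, and that a number $E\ge pq-1$ satisfies*
$$p\le\pi(t)\quad\text{and}\quad q\,\pi(t)\Big(1-\frac2p\Big)\le t\qquad\text{for all }t\ge E.\tag{10}$$
*Then*
$$\|w_m-z_0\|\le3m\,2^{-m/(2E)}\qquad(m\ge m_0),$$
*where $m_0$ depends only on $p,q,\kappa,E$ and $\{\ell_m\}$. In particular, the last output available after $n$ evaluations has error $O((\log n)^{5/2}n^{-1/(2E)})$, uniformly on the class.*

**Proof.** In (i) and (ii), take $\kappa$ large enough for Lemma 4. Write $\zeta_j=\zeta_{s_j,\tau_j}$.

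**Step 1.** *The points $v_j$ approximate $\zeta_j$.*

The mapping (8) has the fixed point $\zeta_j$ and Lipschitz constant at most $1-2^{-m}/4$. By Lemma 4(i), for large $m$ and all $j,k\le m$,
$$\|v_j-\zeta_j\|\le5\kappa2^m\exp(-m^2/4)\le4^{-m}\le\tau_j2^{-k}.\tag{11}$$

**Step 2.** *Assertions (i) and (ii) hold.*

By construction, $\|w_m-v_\ell\|\le1/\ell$. It is therefore enough to prove that $v_\ell\to z_0$ as $m\to\infty$.

For fixed $j$, (5) and (11) give $v_j\to z_{\tau_j}$. Choose $m_1<m_2<\cdots$ so that $\|v_j-z_{\tau_j}\|\le1/j$ at all stages $m\ge m_j$. For $m\ge m_1$, put $\bar\ell_m=\max\{j:m_j\le m\}$. If $\ell\le\bar\ell_m$, then $\|v_\ell-z_{\tau_\ell}\|\le1/\ell$. Now (5) proves (i).

Under (E1), we have $z_{\tau_\ell}\to z_0$ and
$$s_\ell^{1/(p-1)}/\tau_\ell\le2^{2\sqrt m-m/(p-1)}\to0.$$
So parts (iii) and (i) of Lemma 4 apply for large $m$, and they give
$$\|\zeta_\ell-z_{\tau_\ell}\|^2\le40\kappa^3\,2^{2\sqrt m-m/(p-1)}.\tag{12}$$
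Together with (11), this proves (ii).

From now on, assume the hypotheses of (iii). The letter $K$ denotes constants depending only on $p,q,\kappa$. We take $m$ larger than a bound depending only on the quantities listed in (iii).

Lemma 4(ii) with $D=\ell^{-3}$ gives $\|z_{\tau_\ell}-z_0\|^2\le\kappa\ell^{-3}$. Hence (12) holds uniformly on the class, and
$$\|v_\ell-z_0\|\le\frac1{2\ell}.\tag{13}$$
In Steps 3 and 4 we prove that
$$\|w^{(k)}-z_0\|^2\le Km2^{-k}\qquad(1\le k\le m/E).\tag{14}$$
Fix such a $k$, and put $D=2^{-k}$ and $\pi=\pi(m/k)$. If $D\ge\ell^{-3}$, then (9) and (13) give $\|w^{(k)}-z_0\|^2\le4\ell^{-2}\le4mD$. So assume that $D<\ell^{-3}$.

**Step 3.** *The set $I_k$ contains a sufficiently large index.*

Let $c$ be the least integer with $2^{c-1}\ge\kappa^2$, and put $i=\lfloor k(q-1)\rfloor+c$. Since $2k(q-1)\le k(pq-1)\le m$, we have $1\le i\le m$. Moreover,
$$2^{-c}D^{q-1}\le\tau_i<D^{q-1}/\kappa^2.$$
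By Lemma 4(ii),
$$\|z_{\tau_j}-z_0\|^2\le\kappa D\qquad(j\ge i).\tag{15}$$
From $2^{-m}\le D^{pq-1}$ we get $s_i=2^{-m}/\tau_i\le2^cD^{q(p-1)}$, and so $s_i^{1/(p-1)}\le4^c\tau_iD$. As $D<\ell^{-3}$, Lemma 4(iii) applies. With Lemma 4(i), (11) and (15), it yields
$$\operatorname{dist}(v_i,C)\le K\tau_iD,\qquad\|v_i-z_0\|\le K\sqrt D\le\frac1{2\ell}.$$
Thus $v_i\in\mathbb B$ and $\|v_i-v_\ell\|\le1/\ell$. By Lemma 5, $\|\hat v_i-v_i\|\le m\tau_iD$.

Put $\rho=D^{q\pi}$. By (10), $\rho^{1-2/p}\ge2^{-m}$. Since $\pi\le m/k+1$, we also have $\rho\ge4^{-qm}$. Therefore
$$8\exp\big(-n_m\rho^{1-2/p}/(9\kappa)\big)\le8\exp\big(-m^2/(9\kappa)\big)\le\rho.$$
Lemma 5 gives $r(\hat v_i)^{2/\pi}\le D^q\le m\tau_iD$. Hence $i\in I_k$.

**Step 4.** *The selected index is accurate.*

Let $j=\max I_k\ge i$. By Lemma 5, (9) and (13), $\|\hat v_j-z_0\|\le2/\ell$. In particular, $\hat v_j\in\mathbb B$, and $r(\hat v_j)\le1$ by Lemma 2. Since $p\le\pi$, conditions (E1) and (9) give
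$$\operatorname{dist}(\hat v_j,C)\le\kappa\,r(\hat v_j)^{2/\pi}\le\kappa m\tau_jD.$$
By (9) and (11), $\operatorname{dist}(\zeta_j,C)\le(\kappa+2)m\tau_jD$. Lemma 4(i) now gives $\|\zeta_j-z_{\tau_j}\|^2\le KmD$. Together with (11) and (15), this proves (14).

**Step 5.** *The output has the stated rate.*

Let $k_0=\lfloor m/E\rfloor$. For large $m$, (14) gives $\|w^{(k)}-z_0\|\le\frac m2\,2^{-k/2}$ for all $k\le k_0$. So $k_0$ satisfies the condition in item 3 of the algorithm, and the index chosen there is at least $k_0$. It follows that
$$\|w_m-z_0\|\le\|w_m-w^{(k_0)}\|+\|w^{(k_0)}-z_0\|\le\tfrac32m2^{-k_0/2}\le3m2^{-m/(2E)}.$$
If $m$ is the last stage completed within $n$ evaluations, then $2^m\le n<12(m+1)^32^m$. Since $E\ge1$, the bound in terms of $n$ follows. □

Next we show that Theorem 1 yields every family of rate exponents that any algorithm can achieve.

**Definition 2.** *An algorithm attains a function $E:[2,\infty)\times[1,\infty)\to(0,\infty]$ if, for every $(p,q)$ with $E(p,q)<\infty$ and every $\kappa\ge1$, its output $x^{(n)}$ with budget $n$ satisfies*
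$$\sup_{\mathcal P(p,q,\kappa)}\mathbb E\|x^{(n)}-z_0\|\le n^{-1/(2E(p,q))+o(1)}\qquad(n\to\infty).$$

The algorithm may depend on the function $E$, but it is not told $p$, $q$ or $\kappa$. The value $E(p,q)=\infty$ imposes no requirement.

**Theorem 2.** *For $E:[2,\infty)\times[1,\infty)\to(0,\infty]$, the following are equivalent.*

(i) *Some algorithm, possibly randomized, attains $E$ when $H_1=H_2=\ell^2$.*

(ii) *The inequalities (4) hold for all $(p,q)$ and $(p',q')$.*

(iii) *For a suitable function $\pi$, Algorithm 1 attains $E$ in all real Hilbert spaces, with the factor $n^{o(1)}$ replaced by $O((\log n)^{5/2})$.*

**Proof.** The implication (iii) ⇒ (i) is immediate.

**Step 1.** *(ii) implies (iii).*

For $t\ge1$, put
$$\pi(t)=\sup\big(\{2\}\cup\{p':E(p',q')\le t\text{ for some }q'\}\big).$$
The first inequality in (4) gives $\pi(t)\le t+1$. If $t\ge E(p,q)$, then $p\le\pi(t)$, and the second inequality gives $q\pi(t)(1-2/p)\le t$. So Theorem 1(iii) applies with the number $E(p,q)$.

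It remains to prove (i) ⇒ (ii). Fix an algorithm attaining $E$. For small $\varepsilon\in(0,\frac12]$, put
$$D=\varepsilon^2,\qquad\tau=D^{q-1},\qquad d=\tau D=D^q.$$
In both constructions below, we take $n=\lfloor M/2\rfloor$ and choose $f_1,\dots,f_M$ by Lemma 7.

**Step 2.** *We have $E(p,q)\ge pq-1$.*

Take
$$h=d^{p/2},\qquad M=\lfloor D/h^2\rfloor=\lfloor D^{1-pq}\rfloor,\qquad f_0=\frac h{2d}(\tau e_2-e_1)+\alpha e_4,$$
$$Z=\{0\le\xi_1\le d,\ \ 0\le\xi_2\le D,\ \ \xi_3=\xi_4=0\}.$$
Here $\alpha\ge0$ is chosen so that $\|f_0\|=1$, which is possible because $h\le d$ and $\tau\le1$. Consider the test problem on $Q$. Since $0\in C$, we have $\mathbb F=C\cap\{\xi_1=0\}$ and $\|u-z_0\|\le1$.

For $x\in Q$, we have $\omega(x)\le(g_0)_+=\frac h{2d}(\tau\xi_2-\xi_1)_+$. Increasing $\xi_1$ by $2d\,\omega(x)/h$ therefore keeps $\xi_1\le d$ and produces a point of $C$. Since $d/h=h^{2/p-1}$, Lemma 6 gives (E1).

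Let $x\in C\setminus\mathbb F$. Form $x'$ by replacing $(\xi_1,\xi_2)$ with $(0,(\xi_2-\xi_1/\tau)_+)$. Then $g_0(x')=(g_0(x))_+$, so $x'\in\mathbb F$. Also $\|x-x'\|\le2\xi_1/\tau\le2D$. For $\nu\in N_C(x)$ we have $\langle e_1+\nu,x-x'\rangle\ge\xi_1>0$. Hence
$$\|e_1+\nu\|\ge\tau/2,\qquad\operatorname{dist}(x,\mathbb F)^{q-1}\le(2D)^{q-1}\le2^q\|e_1+\nu\|.\tag{16}$$
The problem thus lies in $\mathcal P(p,q,\kappa)$ for $\kappa=25\cdot6^p+2^q$, which does not depend on $\varepsilon$.

Among the points of $\mathbb F$ with a given $\xi_2\in[0,D]$, the least squared distance to $u$ is
$$(1-\xi_2)^2+\sum_{j=1}^M\Big(\frac{h\xi_2}{2D}-j\eta\Big)_+^2.$$
Its derivative is at most $-2(1-D)+Mh^2/(2D)<0$. So $z_0$ has $\xi_2=D$ and $g_j(z_0)=h/2-j\eta$. On the event of Lemma 7,
$$\|x^{(n)}-z_0\|^2\ge(M-n)\frac{h^2}{16}\ge\frac D{64}.$$
The expected error is therefore at least $\varepsilon/10$, while $n$ is of order $\varepsilon^{-2(pq-1)}$. Letting $\varepsilon\to0$ proves the claim.

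**Step 3.** *Two problems from different classes have distant solutions.*

The second inequality in (4) is trivial for $p=2$. For $p'\le p$ it follows from Step 2, because then $p'q(1-2/p)\le pq-2q$. So let $2<p<p'$. Take
$$h=d^{p'/2},\qquad M=\lfloor h^{4/p-2}\rfloor=\lfloor D^{-p'q(1-2/p)}\rfloor,\qquad f_0=e_4,$$
$$Z=\{\xi_4=h,\ \ 0\le\xi_3\le\varepsilon,\ \ 0\le\xi_2\le\varepsilon\xi_3,\ \ \tau\xi_2\le\xi_1\le d\}.$$
Note that
$$\sqrt M\le h^{2/p-1}\le h^{2/p'-1}=d/h.\tag{17}$$

The first problem is the test problem on $Q$. For it,
$$C=\{x\in Q:g_j\ge h-j\eta\ \ (1\le j\le M)\},\qquad\mathbb F=C\cap\{\xi_1=\xi_2=0\}.$$
For $x\in Q$, replacing each $g_j$ by $\max\{g_j,h-j\eta\}$ shows that $\operatorname{dist}(x,C)\le\sqrt M\omega(x)$. By (17) and Lemma 6, (E1) holds with order $p$. For $x\in C\setminus\mathbb F$, setting $\xi_1=\xi_2=0$ gives a point $x'\in\mathbb F$ with $\|x-x'\|\le2\xi_1/\tau\le2D$. Thus (16) holds again. The solution $z_0$ has $\xi_3=0$.

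The second problem is the test problem on
$$Q'=Q\cap\Big\{g_M\le\eta+\frac{3h}{4d}\xi_1\Big\}.$$
We mark its sets and its solution by primes. Since $h-M\eta=\eta+3h/4$,
$$C'=\{x\in C:\xi_1=d,\ g_M=h-M\eta\}.$$
Hence $\mathbb F'=C'$, and (E2) holds vacuously for every $q'$.

For $x\in Q'$ we have $g_M\ge h-M\eta-\omega(x)$, and so $d-\xi_1\le\frac{4d}{3h}\omega(x)$. Replacing $\xi_1$ by $d$ and each $g_j$ by $\max\{g_j,h-j\eta\}$ gives a point of $C'$. By (17),
$$\operatorname{dist}(x,C')\le\Big(\frac{4d}{3h}+\sqrt M\Big)\omega(x)\le3h^{2/p'-1}\omega(x).$$
So (E1) holds with order $p'$.

The coordinates $(\xi_2,\xi_3)$ of $z_0'$ form the projection of $(1,0)$ onto the triangle $0\le\xi_3\le\varepsilon$, $0\le\xi_2\le\varepsilon\xi_3$. This projection has $\xi_3=\varepsilon/(1+\varepsilon^2)$. Therefore
$$\|z_0-z_0'\|\ge\varepsilon/2.\tag{18}$$
Each of $\mathbb F$ and $\mathbb F'$ contains a point of squared norm at most $d^2+h^2+Mh^2\le3d^2\le1$, so both solutions are within distance $2$ of $u$. The two problems thus belong to $\mathcal P(p,q,\kappa)$ and $\mathcal P(p',q',\kappa)$, respectively, with $\kappa=25\cdot6^{p'}+2^q$.

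**Step 4.** *The algorithm cannot distinguish the two problems.*

If $|g_M(x)|\le\eta/2$, then $P_Qx\in Q'$, and hence $P_{Q'}x=P_Qx$. Run the algorithm on both problems with the same seed. On the event of Lemma 7, the two runs receive the same answers and have the same output. By (18), the two expected errors have sum at least $9\varepsilon/20$. So one of them is at least $\varepsilon/5$, while $n$ is of order $\varepsilon^{-2p'q(1-2/p)}$. Letting $\varepsilon\to0$ proves the second inequality in (4). □

Taking $E$ finite at just one pair shows that $1/(2(pq-1))$ is the optimal exponent when $(p,q)$ is known. The next two corollaries compare this exponent with what is possible otherwise. Both use the inequality
$$q(1-2/p)\le pq/8,\tag{19}$$
which is equivalent to $(p-4)^2\ge0$.

**Corollary 1.** *With the default choice, Algorithm 1 has error $O((\log n)^{5/2}n^{-1/(2E_0)})$ after $n$ evaluations on every class $\mathcal P(p,q,\kappa)$, where*
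$$E_0(p,q)=\max\{pq-1,\ (pq)^2/8\}.$$
*Every function that is attainable in $\ell^2$ and depends only on the product $pq$ is at least $E_0$.*

**Proof.** If $t\ge E_0$, then $p\le pq\le\pi(t)$. By (19), $q\pi(t)(1-2/p)\le\pi(t)^2/8\le t$. So Theorem 1(iii) applies.

For the second assertion, let $a=pq$. If $a<4$, then $E_0=a-1$, and the first inequality in (4) suffices. If $a\ge4$, apply (4) also to the pairs $(4,a/4)$ and $(a,1)$. □

**Corollary 2.** *Let $H_1=H_2=\ell^2$ and $\bar p\ge2$.*

(i) *One algorithm can attain $E(p,q)=pq-1$ simultaneously for all $p\in[2,\bar p]$ and all $q\ge1$ if and only if $\bar p\le4+2\sqrt2$.*

(ii) *An algorithm that attains $E(4,q)=4q-1$ for every $q\ge1$ attains no finite value of $E(8,1)$.*

**Proof.** (i) Put $E=\infty$ for $p>\bar p$. Suppose that $p,p'\le\bar p\le4+2\sqrt2$, and let $b=\max\{pq,p'q'\}\ge p'$. Then
$$\frac{p'}8+\frac1b\le\frac{p'}8+\frac1{p'}\le1.$$
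By (19), $p'q(1-2/p)\le p'b/8\le b-1$, so (4) holds. If $\bar p>4+2\sqrt2$, the pairs $(4,\bar p/4)$ and $(\bar p,1)$ violate (4), because $\bar p^2/8>\bar p-1$.

(ii) By (4), $\max\{4q-1,E(8,1)\}\ge4q$ for every $q$. □

**Corollary 3.** *In addition to the standing assumptions, let $H_1$ and $H_2$ be finite-dimensional, and let $S,T,A_i,B_i,M_A,M_B$ have semialgebraic graphs. With the default choice, Algorithm 1 has error $O(n^{-\delta})$ after $n$ evaluations, for some $\delta>0$ depending on the problem.*

**Proof.** We use the Łojasiewicz inequality ([20], Corollary 2.6.7). If $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|^k\le c|f|$ for some $k\ge1$ and $c>0$.

Apply it on the closed unit ball about $z_0$ to $f=r^2$ and $g=\operatorname{dist}(\cdot,C)$. Since $g\le1$ there, we may take $k\ge2$, and (E1) follows. Since $Fix(P_CS)=\mathbb F$ by Lemma 2, the inequality also applies to $f(x)=\|x-P_CSx\|$ and $g=\operatorname{dist}(\cdot,\mathbb F)$. For $x\in C$ and $\nu\in N_C(x)$,
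$$\|x-P_CSx\|=\|P_C(x+\nu)-P_CSx\|\le\|\Gamma x+\nu\|.$$
This gives (E2), and Corollary 1 applies. □

## 4. Application

### 4.1. Split Zero Point Problem

Let $\Omega_Z=\{x:0\in M_Ax,\ 0\in M_BAx\}$.

**Corollary 4.** *Let $S,T,A,M_A,M_B,\gamma$ be as in Section 1, let $\lambda_A,\lambda_B>0$, and assume that $\Phi\cap\Omega_Z\ne\emptyset$. Run Algorithm 1 with the default choice and*
$$U=J^{M_A}_{\lambda_A}\big(I-\gamma A^*(I-J^{M_B}_{\lambda_B})A\big).$$
*If (E1) holds for some $p$ and $\kappa$, then $w_m\to P_{\Phi\cap\Omega_Z}u$ strongly. If (E2) also holds, the rate of Corollary 1 is valid. Both conditions hold for finite-dimensional semialgebraic data.*

**Proof.** Take $A_i=0$ and $B_i=0$ in Theorem 1(ii) and Corollaries 1 and 3. □

### 4.2. Split Combination of Variational Inequalities Problem

For nonempty closed convex sets $K_1\subset H_1$ and $K_2\subset H_2$, let
$$\Omega_V=\Big\{x\in VI\Big(K_1,\sum_ia_iA_i\Big):Ax\in VI\Big(K_2,\sum_ib_iB_i\Big)\Big\}.$$

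**Corollary 5.** *Let the single-valued mappings and the parameters be as in Section 1, and assume that $\Phi\cap\Omega_V\ne\emptyset$. Define $U$ by (1) with $P_{K_1}$ and $P_{K_2}$ in place of the resolvents. Then the conclusions of Corollary 4 hold for $\Omega_V$, under the same error bound conditions.*

**Proof.** The operators $M_A=N_{K_1}$ and $M_B=N_{K_2}$ are maximal monotone, their resolvents are the projections, and $\Omega=\Omega_V$. Apply Theorem 1(ii) and Corollaries 1 and 3. □

## 5. Examples

The values in this section are exact consequences of the results above. No computer experiments are reported.

**Example 1.** Let $H_1=H_2=\mathbb R^3$, $A=I$, $M_A=M_B=0$, $B_i=0$, $A_ix=(0,0,x_3)$ and $\lambda_A=1$. Let $T$ be the projection onto $[0,1]^2\times\mathbb R$, let $Sx=x-(1,0,0)$, and let $u=(1,\frac12,1)$. No sequence generated by (2) under the conditions (3) converges to $z_0$. With the default choice, Algorithm 1 satisfies $\|w_m-z_0\|\le3m2^{-m/2}$ for large $m$.

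**Solution.** Here $C=[0,1]^2\times\{0\}$ and $\mathbb F=\{0\}\times[0,1]\times\{0\}$. Thus $z_0=(0,\frac12,0)$ differs from $P_Cu=(1,\frac12,0)$, and Proposition 1 gives the first claim.

We have $r(x)=\operatorname{dist}(x,C)$. For $x\in C\setminus\mathbb F$ and $\nu\in N_C(x)$, the first coordinate of $\Gamma x+\nu$ is at least $1$. So the problem lies in $\mathcal P(2,1,2)$, and Theorem 1(iii) applies with $E=1$. □

**Example 2.** Table 1 lists exponents $\delta$ for which the worst-case error in $\ell^2$ is at most $n^{-\delta+o(1)}$.

**Table 1.** Rate exponents for known and unknown orders.

| $(p,q)$ | Optimal for known $(p,q)$ | Guaranteed by the default choice |
|---|---|---|
| $(2,1)$ | $1/2$ | $1/2$ |
| $(2,2)$ | $1/6$ | $1/6$ |
| $(3,2)$ | $1/10$ | $1/10$ |
| $(4,2)$ | $1/14$ | $1/16$ |
| $(8,1)$ | $1/14$ | $1/16$ |

The loss in the last two rows is unavoidable. Inequality (4) gives $\max\{E(4,2),E(8,1)\}\ge8$, so no algorithm has an exponent larger than $1/16$ in both rows.

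## 6. Conclusions

(i) The conditions of [1] allow convergence to $P_{\mathbb F}u$ only when this point equals $P_Cu$. Algorithm 1 has no such restriction and needs no assumption on its iterates. Without an error bound, however, the permitted growth of $\ell_m$ depends on the problem and is not explicit.

(ii) Under local Hölder error bounds at both levels, one fixed method converges at a polynomial rate without knowing the orders or the constants.

(iii) The inequalities (4) describe all worst-case rate exponents attainable in $\ell^2$. We do not claim that the logarithmic factor is optimal, or that the lower bounds hold in a fixed finite dimension.
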